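# The Exact Range of Unsafeguarded Inertia in a Two-Step Inertial Viscosity Algorithm, with Application to Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rozyyev and Suantai proved strong convergence of a viscosity algorithm with two inertial steps, for nonexpansive mappings $T_n$ on a Hilbert space that satisfy condition (Z). Their safeguards force both inertial displacements to be $o(\gamma_n)$, where the viscosity weights $\gamma_n$ tend to zero and have divergent sum. We determine how much inertia needs no safeguard. Suppose that $\|T_{n+1}x-T_nx\|\le L\|x-T_nx\|$ and that the relaxation parameter is a constant $\beta\in(0,1)$. The algorithm converges strongly for all such data, and all inertial coefficients in $[0,\theta]$ and $[0,\alpha]$, if and only if
$$\theta(1+\theta)+\alpha(1+\alpha)\le\frac{\beta(1-\beta)(1-\theta-\alpha)^2}{(1+\beta+L)^2}.$$
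The mappings need not be averaged, and the coefficients may oscillate arbitrarily. Our convergence theorem also allows variable relaxation and additional safeguarded inertia, and the earlier theorem is its case $L=\infty$. For convex bilevel problems with a smooth strongly convex outer objective, the weaker bound $\theta+\alpha+2\theta\alpha<1$ suffices when the relaxation parameters converge and the steps $c_n\le 1/L_f$ have a positive limit.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C25, 65K05.

*Key words and phrases.* Viscosity approximation; double inertia; nonexpansive mappings; sharp parameter region; convex bilevel optimization.

## 1. Introduction

Many optimization problems ask for a distinguished element of a set that is accessible only through a fixed point iteration. Convex bilevel optimization in a real Hilbert space $H$ is a basic example.

**Inner-level problem:**
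$$\min_{x\in H}\{f(x)+g(x)\},\tag{1.1}$$
where $f$ is convex with $L_f$-Lipschitz gradient, and $g:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. Its solution set $\Omega$ is assumed nonempty.

**Outer-level problem:**
$$\min_{x\in\Omega}\omega(x),\tag{1.2}$$
where $\omega$ is $\sigma$-strongly convex with $L_\omega$-Lipschitz gradient.

The set $\Omega$ consists of the fixed points of a forward–backward operator, and a short gradient step for $\omega$ is a contraction. Thus (1.2) is an instance of the equation $x^*=P_\Gamma F(x^*)$, where $F$ is a contraction and $\Gamma$ is the common fixed point set of nonexpansive mappings $T_n$. Moudafi's viscosity method [13], which extends Halpern's iteration [9], solves equations of this kind. Sabach and Shtern [16] applied it to (1.2), and Shehu, Vuong and Zemkoho [19] added inertia in the sense of Polyak [14].

Rozyyev and Suantai [15] introduced the scheme
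$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma_n)T_nw_n+\gamma_nF(w_n),\\ y_n=(1-\beta_n)T_nw_n+\beta_nT_nz_n,\\ x_{n+1}=y_n+\alpha_n(y_n-y_{n-1}),\end{cases}\tag{1.3}$$
with the safeguards
$$\theta_n=\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad \alpha_n=\min\Big\{\eta_n,\frac{\xi_n}{\|y_n-y_{n-1}\|}\Big\}.\tag{1.4}$$
Here $\mu_n,\eta_n\ge0$ are bounded, $\tau_n,\xi_n>0$, and a quotient with zero denominator is $+\infty$. Their main result is the following. Condition (Z) is recalled in Section 2.

**Theorem 1.1** ([15, Theorem 3.2]). *Let $\{T_n\}$ be nonexpansive mappings with $\Gamma\ne\emptyset$ satisfying condition (Z), and let $F$ be a contraction. Assume that $0<\epsilon_1\le\beta_n\le\epsilon_2<1$, $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\tau_n+\xi_n=o(\gamma_n)$. Then the sequence $\{x_n\}$ given by (1.3)–(1.4) converges strongly to $x^*=P_\Gamma F(x^*)$.*

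Under these assumptions, inertia is a perturbation that is asymptotically smaller than the viscosity weight. Fixed positive inertial coefficients are not covered.

Unsafeguarded inertia has been studied extensively for *averaged* operators. Alvarez and Attouch [1] proved weak convergence of the inertial proximal method for nondecreasing coefficients bounded by a constant below $1/3$. Extensions to relaxed and Krasnosel'skiĭ–Mann iterations appear in [2, 5, 10, 12]. For the operator $(1-\lambda)I+\lambda T$ and one constant coefficient $\theta$, the usual condition is $\lambda\theta(1+\theta)<(1-\lambda)(1-\theta)^2$. Iterations with longer memory are treated in [8], and a strongly convergent anchored method in [18].

These results do not settle the question for (1.3). Even when $T_n=T$, the underlying operator $(1-\beta)T+\beta T^2$ need not be averaged. For example, for $Tx=|x|$ on $\mathbb R$ it equals $T$. The scheme also extrapolates twice, and the coefficients (1.4) need not be monotone.

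We obtain the missing dissipation by comparing evaluations of the mappings in two consecutive iterations. This leads to three results.

1. If consecutive mappings differ by at most $L$ times the residual, only the inertia exceeding explicit levels $\theta,\alpha$ has to be safeguarded (Theorem 3.1).
2. For constant $\beta_n$, these levels are optimal for every $L\in[0,\infty]$, and the boundary belongs to the convergence region (Theorem 3.2 and Corollary 3.1). In particular, some restriction on the family is necessary for any positive level.
3. For (1.1)–(1.2), with convergent $\beta_n$ and steps $c_n\le1/L_f$ having a positive limit, all levels with $\theta+\alpha+2\theta\alpha<1$ are admissible (Theorem 3.3).

Section 2 collects the tools, and Section 3 contains the theorems and their proofs. Section 4 evaluates the bounds, and Section 5 concludes.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$. For $x,y\in H$ and every real $t$,
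$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$
If $\Gamma$ is nonempty, closed and convex and $F$ is a contraction, then $P_\Gamma F$ has a unique fixed point $x^*$. It is the point of $\Gamma$ characterized by
$$\langle F(x^*)-x^*,z-x^*\rangle\le0\qquad(z\in\Gamma).\tag{2.2}$$

**Definition 2.1** (see [15]). A sequence $\{T_n\}$ with $\Gamma=\bigcap_n\operatorname{Fix}(T_n)\neq\emptyset$ satisfies *condition (Z)* if, whenever $\{z_n\}$ is bounded and $\|z_n-T_nz_n\|\to0$, all weak cluster points of $\{z_n\}$ lie in $\Gamma$.

The same implication then holds along any infinite set of indices, because the remaining terms can be replaced by a point of $\Gamma$.

**Definition 2.2.** Let $\{\gamma_n\}$ be given and $0\le L<\infty$. The sequence $\{T_n\}$ satisfies *condition $(V_L)$* if there is $C_0\ge0$ such that, for all large $n$,
$$\|T_{n+1}x-T_nx\|\le L\|x-T_nx\|+C_0\gamma_n(1+\|x\|)\qquad(x\in H).$$
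Condition $(V_\infty)$ imposes no restriction.

A constant sequence satisfies $(V_0)$. Related variation conditions are used for methods without inertia in [6, 7].

**Lemma 2.1.** *For the data of (1.1)–(1.2), put $T^c=\operatorname{prox}_{cg}(I-c\nabla f)$ and $\Phi=f+g-\min(f+g)$.*

(i) *If $0<c<2/L_f$, then $T^c$ is nonexpansive and $\operatorname{Fix}(T^c)=\Omega$. If $0<\varrho\le2/(L_\omega+\sigma)$, then $I-\varrho\nabla\omega$ is a contraction.*

(ii) *If $0<c\le1/L_f$, $x\in H$ and $y\in\operatorname{dom}g$, then*
$$2c\big(\Phi(T^cx)-\Phi(y)\big)\le\|x-y\|^2-\|T^cx-y\|^2.$$

(iii) *If $c_n,c\in(0,2/L_f)$ and $c_n\to c$, then $\{T^{c_n}\}$ satisfies (Z), and it satisfies $(V_L)$ for every $L>0$.*

*Proof.* Parts (i) and (ii) are standard; see [3, 16] and [4, Lemma 2.3], whose proofs apply in Hilbert spaces. The optimality condition for the proximal mapping gives
$$T^cx=\operatorname{prox}_{c'g}\big(x-c'\nabla f(x)+(1-c'/c)(T^cx-x)\big)\qquad(c,c'>0).$$
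Hence $\|T^{c'}x-T^cx\|\le|1-c'/c|\,\|x-T^cx\|$. This estimate and the demiclosedness of $I-T^c$ yield (iii). ∎

The next lemma is a variant of the subsequence arguments of Maingé [11] and of Saejung and Yotkaew [17].

**Lemma 2.2.** *Let $\{G_n\}$ be a bounded real sequence, and let $\bar\gamma_n>0$ satisfy $\sum\bar\gamma_n=\infty$. There is an infinite set of indices along which*
$$G_n\to\limsup_{j\to\infty}G_j\qquad\text{and}\qquad\liminf\frac{G_n-G_{n-1}}{\bar\gamma_n}\ge0.$$

*Proof.* Let $G=\limsup G_j$ and $\varepsilon>0$. It suffices to find infinitely many $n$ with $G_n>G-\varepsilon$ and $G_n-G_{n-1}>-\varepsilon\bar\gamma_n$. Suppose there is no such $n>n_0$. Backward induction from any $n>n_0$ with $G_n>G-\varepsilon$ gives $G_{n_0}\ge G_n+\varepsilon\sum_{j=n_0+1}^n\bar\gamma_j$. Since $n$ can be arbitrarily large, this is impossible. ∎

## 3. Main Results

Our standing hypotheses are as follows.

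- $H$ is a real Hilbert space.
- $T_n:H\to H$ are nonexpansive, $\Gamma=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$, and $\{T_n\}$ satisfies (Z).
- $F:H\to H$ is a $k$-contraction, and $x^*=P_\Gamma F(x^*)$.

> **Algorithm 1.** Two-step inertial viscosity iteration with free coefficients
>
> **Initialization.** Choose $x_0,x_1,y_0\in H$ and sequences $\{\beta_n\},\{\gamma_n\}\subset(0,1)$.
>
> **Step 1.** At iteration $n\ge1$, choose $\theta_n,\alpha_n\ge0$ by any rule that produces bounded sequences. The rule may depend on the iterates.
>
> **Step 2.** Compute $w_n,z_n,y_n,x_{n+1}$ by (1.3).

**Theorem 3.1.** *Let $L\in[0,\infty]$ and $\theta,\alpha\ge0$. Suppose that $\{T_n\}$ satisfies $(V_L)$ and that a run of Algorithm 1 satisfies*

- (C1) $0<\epsilon_1\le\beta_n\le\epsilon_2<1$;
- (C2) $\gamma_n\to0$ *and* $\sum\gamma_n=\infty$;
- (C3) $(\theta_n-\theta)_+\|x_n-x_{n-1}\|=o(\gamma_n)$;
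- (C4) $(\alpha_n-\alpha)_+\|y_n-y_{n-1}\|=o(\gamma_n)$.

*Put $m=\min\{\epsilon_1(1-\epsilon_1),\epsilon_2(1-\epsilon_2)\}$, and assume that*
$$\theta(1+\theta)+\alpha(1+\alpha)\le\frac{m\,(1-\theta-\alpha)^2}{(1+\epsilon_2+L)^2},\tag{3.1}$$
*where the right side is $0$ if $L=\infty$. Then $x_n\to x^*$ strongly.*

Conditions (C3) and (C4) hold automatically when $\theta_n\le\theta$ and $\alpha_n\le\alpha$.

We first prove two lemmas. Besides the standing hypotheses, they use only (C1)–(C4) and
$$s:=\theta+\alpha<1.$$
All estimates are meant for large $n$. The letter $C$ denotes constants that may depend on the run but not on $n$.

**Notation.** Put $\varphi(x)=\|x-x^*\|^2$ and
$$u_n=T_nw_n,\qquad v_n=T_nz_n-u_n,\qquad d_n=y_n-y_{n-1},$$
$$D_n=\|d_n\|^2,\qquad N_n=\|d_n-d_{n-1}\|^2,\qquad K_n=\|d_n\|+\|d_{n-1}\|+\|d_{n-2}\|,$$
$$M_n=\max\{1,\|y_0-x^*\|,\dots,\|y_n-x^*\|\},\qquad\bar\gamma_n=\gamma_n+\gamma_{n-1}+\gamma_{n-2}.$$
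Thus $y_n=u_n+\beta_nv_n$ and $K_n\le6M_n$. The symbol $R_n$ denotes a remainder of the form
$$R_n=\bar\gamma_nM_n(CK_n+\varepsilon_nM_n),\qquad 0\le\varepsilon_n\to0,$$
which may change from line to line.

We truncate the coefficients by setting $\hat\theta_n=\min\{\theta_n,\theta\}$ and $\hat\alpha_n=\min\{\alpha_n,\alpha\}$, and define
$$\hat x_{n+1}=y_n+\hat\alpha_nd_n,\qquad X_n=\hat x_{n+1}-\hat x_n,\qquad\hat w_{n+1}=\hat x_{n+1}+\hat\theta_{n+1}X_n.$$
Then
$$X_n=(1+\hat\alpha_n)d_n-\hat\alpha_{n-1}d_{n-1},\qquad\hat w_{n+1}-y_n=\hat\alpha_nd_n+\hat\theta_{n+1}X_n.\tag{3.2}$$
By (C4), $\|x_{n+1}-\hat x_{n+1}\|=o(\gamma_n)$. Together with (C3), this gives the first estimate in
$$\|w_n-\hat w_n\|=o(\bar\gamma_n),\qquad\|z_n-u_n\|\le C\gamma_nM_n.\tag{3.3}$$
The second follows because $w_n$, $u_n$ and $F(w_n)$ lie within $CM_n$ of $x^*$.

Nonexpansiveness gives
$$\|v_n\|\le\|z_n-w_n\|\le\|z_n-u_n\|+\beta_n\|v_n\|+\|y_n-w_n\|.$$
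Since $\beta_n\le\epsilon_2<1$, it follows from (3.2) and (3.3) that
$$w_n,\ u_n,\ z_n,\ T_nz_n\quad\text{lie within }C(K_n+\bar\gamma_nM_n)\text{ of }y_n.\tag{3.4}$$

To handle oscillating coefficients, we use weights $t_n,r_n\in[1-s,1]$ satisfying
$$t_n=1-s+\hat\alpha_nr_{n+1}+\hat\theta_{n+1}t_{n+1},\qquad r_n=1-s+\hat\alpha_nr_{n+1}+\hat\theta_nt_n.\tag{3.5}$$
They exist because the right sides define an $s$-contraction, in the supremum metric, on pairs of sequences with values in $[1-s,1]$. For a single inertial step, backward weights of this type were used by Attouch and Cabot [2]. Finally, put
$$V_n=t_n\varphi(y_n)-\hat\alpha_nr_{n+1}\varphi(y_{n-1})-\hat\theta_{n+1}t_{n+1}\varphi(\hat x_n),$$
$$\Pi_n=2t_n\beta_n\gamma_n\langle F(w_n)-u_n,u_n-x^*\rangle.$$
The three coefficients in $V_n$ sum to $1-s$, so
$$|V_n-(1-s)\varphi(y_n)|\le CM_nK_n.\tag{3.6}$$

**Lemma 3.1.** *We have*
$$\begin{aligned}V_{n+1}+mt_{n+1}\|v_{n+1}\|^2\le{}&V_n+(1+\theta)\hat\theta_{n+1}t_{n+1}\|X_n\|^2\\&+(1+\alpha)\hat\alpha_nr_{n+1}D_n+\Pi_{n+1}+R_{n+1}.\end{aligned}\tag{3.7}$$

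*Proof.* By (2.1) and nonexpansiveness,
$$\varphi(y_n)\le(1-\beta_n)\varphi(u_n)+\beta_n\varphi(z_n)-m\|v_n\|^2.$$
Expand $\varphi(z_n)$ around $u_n$, and use $\varphi(u_n)\le\varphi(w_n)$ and (3.3). This gives
$$t_n\varphi(y_n)+mt_n\|v_n\|^2\le t_n\varphi(\hat w_n)+\Pi_n+R_n.\tag{3.8}$$
Identity (2.1) also yields
$$\varphi(\hat w_{n+1})=(1+\hat\theta_{n+1})\varphi(\hat x_{n+1})-\hat\theta_{n+1}\varphi(\hat x_n)+\hat\theta_{n+1}(1+\hat\theta_{n+1})\|X_n\|^2,$$
$$\varphi(\hat x_{n+1})=(1+\hat\alpha_n)\varphi(y_n)-\hat\alpha_n\varphi(y_{n-1})+\hat\alpha_n(1+\hat\alpha_n)D_n.$$
Multiply these identities by $t_{n+1}$ and $r_{n+1}$, respectively, and add them to (3.8) at index $n+1$. By (3.5),
$$(1+\hat\theta_{n+1})t_{n+1}=r_{n+1}+\hat\theta_{n+2}t_{n+2},\qquad(1+\hat\alpha_n)r_{n+1}=t_n+\hat\alpha_{n+1}r_{n+2}.$$
Rearranging gives (3.7). ∎

The next criterion requires dissipation only of the second differences $N_n$. This is what allows equality in (3.1).

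**Lemma 3.2.** *Suppose there are real numbers $E_n$ and constants $\eta>0$ and $\kappa>\kappa'\ge0$ such that, for large $n$,*

- (a) $|E_n-(1-s)\varphi(y_n)|\le CM_nK_n+o(M_n^2)$;
- (b) $E_n\ge\kappa\varphi(y_n)-\kappa'\max\{\varphi(y_{n-1}),\varphi(y_{n-2})\}$;
- (c) $E_n\le E_{n-1}-\eta N_n+\Pi_n+R_n$.

*Then $x_n\to x^*$.*

*Proof.* Put
$$G_n=E_n-\tfrac23\Pi_n-\tfrac13\Pi_{n-1},\qquad\Xi_n=\frac{\Pi_n+\Pi_{n-1}+\Pi_{n-2}+3R_n}{3\bar\gamma_n},$$
with $R_n$ as in (c). Then $G_n=E_n+o(M_n^2)$, $\Xi_n=O(M_n^2)$, and
$$G_n\le G_{n-1}-\eta N_n+\bar\gamma_n\Xi_n.\tag{3.9}$$

*Step 1: indices preceded by little dissipation.* Let $\mathcal I$ be an infinite set of indices such that, for each fixed $j\ge1$,
$$G_{n-j}\le G_n+o(M_n^2)\qquad(n\to\infty,\ n\in\mathcal I).\tag{3.10}$$
All limits in this step are taken along $\mathcal I$. Summing (3.9) over the last $j$ indices shows that $N_{n-i}=o(M_n^2)$ for each fixed $i\ge0$. Hence $y_n-y_{n-j}=jd_n+o(M_n)$, and so $\limsup\|d_n\|/M_n\le2/j$. Since $j$ is arbitrary, $d_{n-i}=o(M_n)$ for each fixed $i\geq 0$.

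By (3.4), each of $w_{n-i}$, $u_{n-i}$, $z_{n-i}$ and $T_{n-i}z_{n-i}$ equals $y_n+o(M_n)$. Therefore
$$G_n=(1-s)\varphi(y_n)+o(M_n^2)\tag{3.11}$$
and
$$\Xi_n=\sigma_n\langle F(y_n)-y_n,y_n-x^*\rangle+o(M_n^2),\qquad\tfrac23(1-s)\epsilon_1\le\sigma_n\le\tfrac23.$$
As $F$ is a $k$-contraction,
$$\Xi_n\le\sigma_n\big[-(1-k)\varphi(y_n)+\langle F(x^*)-x^*,y_n-x^*\rangle\big]+o(M_n^2).\tag{3.12}$$

*Step 2: boundedness.* Suppose that $M_n\to\infty$, and fix a large $n_0$. Apply (b) at an index attaining the maximum that defines $M_n$. These indices tend to infinity, so for large $n$,
$$\max_{n_0\le j\le n}G_j\ge\tfrac12(\kappa-\kappa')M_n^2.$$
Thus the set $\mathcal I$ of indices $n>n_0$ with $G_n>\max_{n_0\le j<n}G_j$ is infinite. It satisfies (3.10), and (3.9) gives $\Xi_n>0$ on it. By (3.11), $\varphi(y_n)/M_n^2$ is eventually bounded away from zero on $\mathcal I$. Then (3.12) gives $\Xi_n<0$ for large $n\in\mathcal I$, a contradiction. Hence $\{M_n\}$ is bounded, and so is $\{G_n\}$.

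*Step 3: convergence.* Choose $\mathcal I$ by Lemma 2.2. It satisfies (3.10), and $\liminf_{\mathcal I}\Xi_n\ge0$ by (3.9). By Step 1, $\|z_n-T_nz_n\|\to0$ and $\|z_n-y_n\|\to0$ along $\mathcal I$. Condition (Z) and (2.2) imply
$$\limsup_{n\in\mathcal I}\,\langle F(x^*)-x^*,y_n-x^*\rangle\le0.$$
Now (3.12) gives $\varphi(y_n)\to0$ along $\mathcal I$. By (3.11) and the choice of $\mathcal I$, we have $\limsup_{n\to\infty}E_n=0$. Condition (b) then yields $(\kappa-\kappa')\limsup_{n\to\infty}\varphi(y_n)\le0$. Thus $y_n\to x^*$, and $x_{n+1}=y_n+\alpha_nd_n\to x^*$. ∎

**Proof of Theorem 3.1.** If $L=\infty$, then $\theta=\alpha=0$. This case is Theorem 1.1, with $\mu_n=\theta_n$, $\eta_n=\alpha_n$, $\tau_n=\theta_n\|x_n-x_{n-1}\|+\gamma_n^2$ and $\xi_n=\alpha_n\|d_n\|+\gamma_n^2$.

Let $L<\infty$. Since $\epsilon_2(1-\epsilon_2)\le(1+\epsilon_2)^2/8$, condition (3.1) implies $s+s^2/2\le(1-s)^2/8$. Hence $s<1/10$. Put
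$$A=\theta(1+\theta),\qquad B=\alpha(1+\alpha),\qquad a=\frac{1-s}{1+\epsilon_2+L},$$
$$\rho=ma^2,\qquad\lambda=\frac{\rho}{1-s},\qquad A'=A+\lambda\theta,\qquad h_n=\frac{v_n}{a}.$$
Then
$$s\le A+B\le\rho\le\lambda\le\tfrac18,\qquad A'\le\tfrac98A\le\tfrac18.\tag{3.13}$$
We construct a sequence $E_n$ satisfying the hypotheses of Lemma 3.2.

*Step 1: a bound for $X_n$.* Define
$$Y_n=(1+\alpha)D_n+(3\alpha-4\hat\alpha_{n-1})D_{n-1}+2BN_n.$$
We claim that
$$\|X_n\|^2\le Y_n,\qquad Y_n\ge\tfrac12D_n.\tag{3.14}$$
Since $D_{n-1}\le2D_n+2N_n$, we have $Y_n\ge(1-\alpha)D_n$, which gives the second inequality.

By (3.2), $\|X_n\|^2-Y_n$ is a convex function of $(\hat\alpha_n,\hat\alpha_{n-1})\in[0,\alpha]^2$. It therefore suffices to check the first inequality at the vertices.

- If $\hat\alpha_{n-1}=0$, then $\|X_n\|^2\le(1+\alpha)D_n+BD_n\le Y_n$, because $D_n\le2D_{n-1}+2N_n$ and $2B\le3\alpha$.
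- At $(\alpha,\alpha)$, we have $\|X_n\|^2=(1+\alpha)D_n-\alpha D_{n-1}+BN_n\le Y_n$.
- At $(0,\alpha)$, we have $\|X_n\|^2=(1-\alpha)D_n-\alpha D_{n-1}+\alpha N_n+\alpha^2D_{n-1}\le Y_n$, because $\alpha^2D_{n-1}\le\alpha(D_n+N_n)$.

*Step 2: comparison of consecutive iterations.* Put $q_n=T_{n+1}w_{n+1}-T_nz_n$. Then
$$d_{n+1}=q_n+a\beta_{n+1}h_{n+1}+a(1-\beta_n)h_n.\tag{3.15}$$
By nonexpansiveness of $T_{n+1}$, condition $(V_L)$, (3.2) and (3.3),
$$\begin{aligned}\|q_n\|&\le\|w_{n+1}-z_n\|+L\|z_n-T_nz_n\|+C\gamma_nM_n\\&\le\hat\alpha_n\|d_n\|+\hat\theta_{n+1}\|X_n\|+a(\beta_n+L)\|h_n\|+C\bar\gamma_{n+1}M_{n+1}.\end{aligned}$$
Take the inner product of (3.15) with $2d_{n+1}$. For the term containing $q_n$, use the last bound and $2xy\le x^2+y^2$ on its first three summands. The fourth summand contributes $R_{n+1}$. For the other two terms, use $2\langle h,d\rangle=\|h\|^2+\|d\|^2-\|h-d\|^2$.

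Let $\delta_n=s-\hat\alpha_n-\hat\theta_{n+1}\in[0,s]$. The total coefficient of $D_{n+1}$ on the right is
$$s-\delta_n+a(1+L+\beta_{n+1})\le1-\delta_n.$$
Consequently,
$$\begin{aligned}&(1+\delta_n)D_{n+1}+a\beta_{n+1}\|h_{n+1}-d_{n+1}\|^2+a(1-\beta_n)\|h_n-d_{n+1}\|^2\\&\qquad\le\theta Y_n+\alpha D_n+a\epsilon_2\|h_{n+1}\|^2+a(1+L)\|h_n\|^2+R_{n+1}.\end{aligned}\tag{3.16}$$

*Step 3: multipliers for (3.16).* Put
$$p_n'=\alpha-\hat\alpha_nr_{n+1},\qquad p_n''=\theta-\hat\theta_{n+1}t_{n+1},\qquad p_n=p_n'+p_n''=1-t_n.$$
These numbers are nonnegative, $p_n\le s$, and $p_n'\ge\alpha-\hat\alpha_n$. Define
$$\lambda_n=\lambda\big(1-3p_n-(1-2s)p_{n-1}\big)\in[\tfrac35\lambda,\lambda].$$
We show that
$$a\epsilon_2\lambda_n+a(1+L)\lambda_{n+1}\le\rho t_n,\qquad\lambda_n(1+\delta_{n-1})\ge\lambda-\tfrac12p_n.\tag{3.17}$$

Let $b=\epsilon_2/(1+\epsilon_2+L)$, so that $b\ge\rho\ge s$. The left side of the first inequality is at most
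$$\rho\big[1-\big(3b+(1-b)(1-2s)\big)p_n\big]\le\rho(1-p_n)=\rho t_n.$$

For the second inequality, (3.5) gives
$$1-r_n=p_n'+p_{n-1}''\le p_n+\delta_{n-1}+\theta p_n.$$
Hence
$$p_{n-1}=\delta_{n-1}+\hat\alpha_{n-1}(1-r_n)+\hat\theta_np_n\le(1+s)(\delta_{n-1}+sp_n).$$
Since $\delta_{n-1}\le s$ and $(1-2s)(1+s)^2\le1$, we obtain
$$\lambda_n(1+\delta_{n-1})\ge\lambda\big[1+\delta_{n-1}-3(1+s)p_n-(\delta_{n-1}+sp_n)\big]=\lambda-\lambda(3+4s)p_n.$$
As $\lambda(3+4s)<1/2$, this proves (3.17).

*Step 4: the inertial terms.* Put $J_n=A'(3\alpha-4\hat\alpha_n)D_n$. By the definition of $Y_n$,
$$A'Y_n=A'D_n+4A'(\alpha-\hat\alpha_n)D_n+2A'BN_n+J_{n-1}-J_n.$$
By (3.13), we have $4A'(\alpha-\hat\alpha_n)\le p_n'/2$ and $A'+B+\lambda\alpha\le\rho+\lambda s=\lambda$. Using also (3.14), we find
$$\begin{aligned}&(1+\theta)\hat\theta_{n+1}t_{n+1}\|X_n\|^2+(1+\alpha)\hat\alpha_nr_{n+1}D_n+\lambda_{n+1}(\theta Y_n+\alpha D_n)\\&\qquad\le A'Y_n+(B+\lambda\alpha)D_n-p_n''Y_n-p_n'D_n\\&\qquad\le(\lambda-\tfrac12p_n)D_n+2A'BN_n+J_{n-1}-J_n.\end{aligned}\tag{3.18}$$

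*Step 5: the energy.* Define
$$\begin{aligned}E_n={}&V_n+J_{n-1}+(\lambda-\tfrac12p_n)D_n+2A'BN_n\\&+a(1+L)\lambda_{n+1}\|h_n\|^2+\tfrac35\lambda a\beta_n\|h_n-d_n\|^2.\end{aligned}$$
Add $\lambda_{n+1}$ times (3.16) to (3.7), noting that $m\|v_{n+1}\|^2=\rho\|h_{n+1}\|^2$. By (3.17) at index $n+1$ and (3.18),
$$\begin{aligned}E_{n+1}\le{}&E_n+2A'BN_{n+1}+\Pi_{n+1}+R_{n+1}\\&-\tfrac35\lambda a\big[\beta_n\|h_n-d_n\|^2+(1-\beta_n)\|h_n-d_{n+1}\|^2\big].\end{aligned}$$
By (2.1), the bracket is at least $mN_{n+1}$. Moreover,
$$\lambda am=\lambda\rho/a\ge\rho^2,\qquad2A'B\le\tfrac94AB\le\tfrac9{16}\rho^2.$$
Thus condition (c) of Lemma 3.2 holds with $\eta=3\rho^2/80>0$. Condition (a) follows from (3.4) and (3.6).

To check (b), let $S_n=\max\{\varphi(y_{n-1}),\varphi(y_{n-2})\}$. Then $\varphi(\hat x_n)\le(1+2\alpha)^2S_n$ and $J_{n-1}\ge-4A'\alpha S_n$. The last four terms of $E_n$ are nonnegative, so
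$$E_n\ge(1-s)\varphi(y_n)-\big(\alpha+\theta(1+2\alpha)^2+4A'\alpha\big)S_n\ge\tfrac9{10}\varphi(y_n)-\tfrac15S_n.$$
Lemma 3.2 now gives $x_n\to x^*$. ∎

For constant relaxation, (3.1) cannot be weakened, even for strict contractions of the plane.

**Theorem 3.2.** *Let $\beta\in(0,1)$, $L\in[0,\infty]$ and $\theta,\alpha\ge0$ satisfy*
$$\theta(1+\theta)+\alpha(1+\alpha)>\frac{\beta(1-\beta)(1-\theta-\alpha)^2}{(1+\beta+L)^2}.\tag{3.19}$$
*There exist contractions $T_n,F$ of $\mathbb R^2$ and initial points with the following properties.*

(i) *$\Gamma=\{0\}$, and $\{T_n\}$ satisfies (Z) and $(V_L)$ with $C_0=0$.*

(ii) *For $\theta_n=\theta$, $\alpha_n=\alpha$, $\beta_n=\beta$ and every $\{\gamma_n\}\subset(0,1)$, Algorithm 1 gives a sequence for which $\|x_n\|$ is a positive constant.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and keep the notation $s,A,B$. If (3.19) also holds with $L$ replaced by $0$, put $L'=0$. Otherwise $L>0$ and $s<1/10$, and we choose $L'\in(0,L)$ such that (3.19) holds with $L'$ in place of $L$. In both cases put $a=(1-s)/(1+\beta+L')$, so that $A+B>\beta(1-\beta)a^2$.

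*Step 1: a rotating orbit.* For small $\psi>0$, let $\zeta=e^{i\psi}$ and $\ell=L'a\psi$. Define
$$y_n=\zeta^n,\qquad x_n=(1+\alpha-\alpha\zeta^{-1})\zeta^{n-1},\qquad w_n=P\zeta^n,$$
where
$$P=\zeta^{-1}(1+\theta-\theta\zeta^{-1})(1+\alpha-\alpha\zeta^{-1}).$$
These sequences satisfy the first and last equations of (1.3), and $|x_n|$ is a positive constant. Taylor expansion gives
$$\log P=-i(1-s)\psi+\tfrac12(A+B)\psi^2+O(\psi^3),$$
$$\log\big(e^\mu(1-\beta+\beta e^\mu)\big)=(1+\beta)\mu+\tfrac12\beta(1-\beta)\mu^2+O(\mu^3).$$
By the inverse function theorem, the equation
$$e^{\mu+i\ell}(1-\beta+\beta e^\mu)P=1\tag{3.20}$$
has a solution
$$\mu=ia\psi-\frac{A+B-\beta(1-\beta)a^2}{2(1+\beta)}\psi^2+O(\psi^3).$$
For small $\psi$ we have $|e^\mu|<1$, so $F(x)=e^{\mu+i\ell}x$ is a contraction.

If $L'=0$, take $T_n=F$ for all $n$. Then $z_n=F(w_n)$, and (3.20) gives the third equation of (1.3). This proves the theorem in that case. From now on $L'>0$, and therefore $a>0$.

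*Step 2: the mappings.* Let $Q=\{re^{i\chi}:r\ge0,\ |\chi|\le\pi/4\}$. Let $\nu$ be the continuous $2\pi$-periodic function that equals $0$ on $[-3\pi/4,0]$, equals $\chi$ on $[0,\ell]$, equals $\ell$ on $[\ell,3\pi/4]$, and decreases linearly to $0$ on $[3\pi/4,5\pi/4]$. Define
$$U_1=(1-\ell)I+\ell P_Q,\qquad U_2(re^{i\chi})=re^{i(\chi-\nu(\chi))},\qquad U=U_2U_1.$$

The mapping $U_1$ is nonexpansive and maps each of the four quadrants $i^jQ$ into itself. It equals $I$ on $Q$ and $(1-\ell)I$ on $-Q$. Wherever $U_2$ is differentiable, its derivative has singular values $1$ and $|1-\nu'|$. Hence $U_2$ is $(1+2\ell/\pi)$-Lipschitz on $-Q$ and nonexpansive on each of the other quadrants.

Since $(1-\ell)(1+2\ell/\pi)\le1$, the continuous mapping $U$ is nonexpansive on each quadrant, and therefore on $\mathbb C$. It is also positively homogeneous.

Put $e_n=w_n/|w_n|$ and
$$T_nx=e^{\mu+i\ell}e_nU(x/e_n).$$
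Each $T_n$ is an $|e^\mu|$-contraction fixing $0$. Thus $\Gamma=\{0\}$, and (Z) follows from $|x-T_nx|\ge(1-|e^\mu|)|x|$.

Since $U$ fixes the positive real axis, $T_nw_n=F(w_n)$. Hence $z_n=F(w_n)$, whatever the value of $\gamma_n$. The argument of $z_n/e_n$ is $\ell+\operatorname{Im}\mu\in[\ell,\pi/4]$, so $T_nz_n=e^\mu z_n$. By (3.20), the third equation of (1.3) holds. This proves (ii).

*Step 3: condition $(V_L)$.* We may assume $L<\infty$. Since $e_{n+1}=\zeta e_n$, rotation and homogeneity reduce the problem to $e_n=1$ and $x=e^{i\chi}$. Uniformly in $\chi$,
$$U(x)=x-i\nu(\chi)x-\ell(x-P_Qx)+O(\psi^2).$$
Indeed, $U_1=I$ on $Q$. On each of the other quadrants, $U_1$ changes the argument by $O(\psi)$ and $\nu$ has slope $O(\psi)$. It follows that
$$|T_{n+1}x-T_nx|\le|\nu(\chi)-\nu(\chi-\psi)|+O(\psi^2),\tag{3.21}$$
$$T_nx-x=i\big(a\psi+\ell-\nu(\chi)\big)x-\ell(x-P_Qx)+O(\psi^2).\tag{3.22}$$

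If $x\in Q$, the right side of (3.21) is at most $L'a\psi+O(\psi^2)$, while $|T_nx-x|\ge a\psi-O(\psi^2)$.

If $x\notin Q$, the right side of (3.21) is $O(\psi^2)$. Put $\delta=|x-P_Qx|$, so that $\langle x-P_Qx,x\rangle=\delta^2$. The components of (3.22) along $x$ and $ix$ give
$$|T_nx-x|\ge a\psi\max\{L'\delta^2,1-L'\delta\}-O(\psi^2)\ge a\psi\min\Big\{\frac12,\frac1{4L'}\Big\}-O(\psi^2).$$

Since $0<L'<L$, in both cases $|T_{n+1}x-T_nx|\le L|x-T_nx|$ once $\psi$ is small enough, uniformly in $x$ and $n$. ∎

**Corollary 3.1.** *Fix $\beta\in(0,1)$, $L\in[0,\infty]$ and $\theta,\alpha\ge0$, and let $\beta_n=\beta$. The following are equivalent.*

(i) *For all data satisfying the standing hypotheses, (C2) and $(V_L)$, every run of Algorithm 1 with $\theta_n\in[0,\theta]$ and $\alpha_n\in[0,\alpha]$ converges strongly to $x^*$.*

(ii) *The same holds for all runs with $\theta_n=\theta$ and $\alpha_n=\alpha$.*

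(iii) *The same holds for all runs using (1.4) with $\mu_n=\theta$, $\eta_n=\alpha$ and arbitrary $\tau_n,\xi_n>0$.*

(iv) $\displaystyle\theta(1+\theta)+\alpha(1+\alpha)\le\frac{\beta(1-\beta)(1-\theta-\alpha)^2}{(1+\beta+L)^2}.$

*Proof.* Theorem 3.1 gives (iv) ⇒ (i), and (i) ⇒ (iii) is immediate. Every run in (ii) is a run in (iii) for sufficiently large $\tau_n,\xi_n$, so (iii) ⇒ (ii). Theorem 3.2 gives (ii) ⇒ (iv). ∎

We now return to the bilevel problem. Here the inner objective supplies additional dissipation.

> **Algorithm 2.** Forward–backward version
>
> **Initialization.** Choose $0<\varrho\le2/(L_\omega+\sigma)$ and $c_n\in(0,2/L_f)$ with $c_n\to c\in(0,2/L_f)$.
>
> **Iteration.** Run Algorithm 1 with $T_n=\operatorname{prox}_{c_ng}(I-c_n\nabla f)$ and $F=I-\varrho\nabla\omega$.

**Theorem 3.3.** *Let $f,g,\omega$ be as in (1.1)–(1.2), and let a run of Algorithm 2 satisfy (C1)–(C4) for some $\theta,\alpha\ge0$. Assume one of the following.*

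(i) *Inequality (3.1) is strict for $L=0$.*

(ii) *$c_n\le1/L_f$ for all $n$, the sequence $\{\beta_n\}$ converges, and $\theta+\alpha+2\theta\alpha<1$.*

*Then $\{x_n\}$ converges strongly to the unique solution of (1.2).*

*Proof.* By Lemma 2.1, the standing hypotheses hold with $\Gamma=\Omega$. Inequality (2.2) is the optimality condition for (1.2), so $x^*$ is its solution. In case (i), apply Theorem 3.1 with a sufficiently small $L>0$.

Consider case (ii). Apply Lemma 2.1(ii) to the pairs $(w_n,y_{n-1})$, $(z_n,y_{n-1})$ and $(z_n,u_n)$, and add the three inequalities with weights $1$, $\beta_n$ and $\beta_n^2$. By convexity of $\Phi$,
$$\begin{aligned}2c_n(1+\beta_n)\big(\Phi(y_n)-\Phi(y_{n-1})\big)\le{}&\|w_n-y_{n-1}\|^2-D_n-\beta_n\|v_n\|^2\\&+2\beta_n\langle u_n-y_{n-1},z_n-u_n\rangle\\&+\beta_n(1+\beta_n)\|z_n-u_n\|^2.\end{aligned}$$
The last two terms are bounded by $R_n$, by (3.3) and (3.4). By (3.2),
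$$\|\hat w_n-y_{n-1}\|\le(s+\theta\alpha)\|d_{n-1}\|+\theta\alpha\|d_{n-2}\|.$$
The two coefficients sum to less than $1$. The Cauchy–Schwarz inequality and (3.3) therefore give
$$\|w_n-y_{n-1}\|^2\le(s+\theta\alpha)D_{n-1}+\theta\alpha D_{n-2}+R_n.$$

Put $\bar c=\lim2c_n(1+\beta_n)>0$ and $\varepsilon=(1-s-2\theta\alpha)/6$. For large $n$,
$$\bar c\big(\Phi(y_n)-\Phi(y_{n-1})\big)\le-(1-\varepsilon)D_n+(s+\theta\alpha+\varepsilon)D_{n-1}+(\theta\alpha+\varepsilon)D_{n-2}+R_n.$$
Thus
$$W_n=\bar c\,\Phi(y_n)+(1-2\varepsilon)D_n+(\theta\alpha+2\varepsilon)D_{n-1}$$
satisfies
$$W_n\le W_{n-1}-\varepsilon(D_n+D_{n-1}+D_{n-2})+R_n.\tag{3.23}$$

We apply Lemma 3.2 to $E_n=V_n+\Lambda W_n$, where $\Lambda$ is a large constant. Lemma 3.1 gives
$$V_n\le V_{n-1}+C(D_{n-1}+D_{n-2})+\Pi_n+R_n.$$
Since $N_n\le2D_n+2D_{n-1}$, inequality (3.23) yields (c) for large $\Lambda$.

Young's inequality gives $V_n\ge\frac12(1-s)\varphi(y_n)-C(D_n+D_{n-1})$. Hence (b) holds with $\kappa'=0$ for large $\Lambda$.

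Finally, Lemma 2.1(ii) with $y=x^*$ and (3.4) give
$$\begin{aligned}0\le2c_n\Phi(y_n)&\le(1-\beta_n)\big(\varphi(w_n)-\varphi(u_n)\big)+\beta_n\big(\varphi(z_n)-\varphi(T_nz_n)\big)\\&\le CM_nK_n+o(M_n^2).\end{aligned}$$
Together with (3.6), this proves (a). Therefore $x_n\to x^*$. ∎

## 4. Numerical Values of the Bounds

For fixed $L<\infty$, the factor $\beta(1-\beta)/(1+\beta+L)^2$ in Corollary 3.1 is largest at $\beta=(1+L)/(3+2L)$. Its maximum is
$$q=\frac1{4(1+L)(2+L)}.$$
With $\alpha=0$, the largest admissible level is then $\theta=2q/(1+2q+\sqrt{1+8q})$. Table 1 evaluates these formulas.

**Table 1.** Optimal relaxation and largest unsafeguarded single inertia.

| $L$ | optimal $\beta$ | $q$ | largest $\theta$ for $\alpha=0$ |
|---|---|---|---|
| $0$ | $1/3$ | $1/8$ | $(4\sqrt2-5)/7\approx0.0938$ |
| $1$ | $2/5$ | $1/24$ | $\approx0.0372$ |
| $2$ | $3/7$ | $1/48$ | $\approx0.0196$ |
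| $\infty$ | any | $0$ | $0$ |

For a single nonexpansive mapping and constant $\beta$, the largest total level is $\theta+\alpha=(2\sqrt7-5)/3\approx0.0972$. It is attained at $\theta=\alpha$ and $\beta=1/3$. By Theorem 3.2, these small values reflect the worst-case behavior of the algorithm itself.

The bilevel range is much larger. Under its assumptions on $c_n$ and $\beta_n$, Theorem 3.3(ii) allows every $\theta<1$ when $\alpha=0$, and every $\theta=\alpha<(\sqrt3-1)/2\approx0.366$. It applies in particular to the LASSO training problem with outer objective $\frac12\|\cdot\|^2$ considered in [15].

## 5. Conclusions

For families satisfying (Z) and $(V_L)$, and for constant relaxation, the safeguards of [15] can be removed exactly in the region of Corollary 3.1. The region is the same for constant and for arbitrarily varying inertial coefficients. It contains its boundary and shrinks to the origin as $L\to\infty$. Theorem 3.1 also permits larger coefficients, provided that their excess is safeguarded.

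For variable $\beta_n$, condition (3.1) is proved only to be sufficient, and the same is true of the bilevel region in Theorem 3.3(ii). The exact regions in these two settings are not determined here.
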